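# The Robustification Parameter as a Standard Error: Distribution-Free Inference for Tuning-Free Huber Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tuning-free Huber regression selects its robustification parameter by solving a censored second moment equation. We ask what the selected value measures when the errors have no variance, and show that, up to a known factor, it is the standard error of the slope estimates. The resulting Wald statistic is approximately normal uniformly over all exchangeable errors that are not almost entirely tied, without moment, symmetry or smoothness conditions. The confidence interval remains valid under ties, and on every data set it is no longer than the least squares interval. After a leverage adjustment, this holds for contrasts with diffuse weights in every fixed design whose leverages are bounded away from $1/2$ from below, even if the dimension is proportional to the sample size. The threshold is sharp for all methods: at leverage $1/2$, an interval no longer than the 95% least squares interval cannot guarantee more than 90% coverage. For the unadjusted estimator with its default calibration, the critical dimension is $n^{2/3}$.

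**Keywords:** Censored equation; Confidence interval; Exchangeable errors; Huber loss; Leverage; Self-normalization

## 1 Introduction

Regression errors are often heavy-tailed, skewed or concentrated on a few values. Huber's loss,
$$
\ell_\tau(x)=\begin{cases}x^2/2,&|x|\le\tau,\\ \tau|x|-\tau^2/2,&|x|>\tau,\end{cases}
\qquad \psi_\tau(x)=\ell_\tau'(x)=\operatorname{sign}(x)\min(|x|,\tau),
$$
limits the effect of extreme errors once $\tau$ has been chosen. Wang, Zheng, Zhou and Zhou (2021) proposed to choose it by making the censored sum $\sum_i\psi_\tau^2(r_i)/\tau^2$ of the residuals $r_i$ equal to a prescribed number. Their aim is point estimation under a finite variance, and their regression theorems concern deterministic values of $\tau$. Li, Liu, Sun and Xu (2025) note the lack of guarantees for the joint solution.

The censored equation can be solved whether or not a variance exists. What, then, does its solution $\widehat\tau$ measure? In particular, can it replace the residual standard deviation in the textbook confidence interval, and for which errors? We show that it can, for all exchangeable errors at once.

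Existing normal approximations for regression restrict either the errors or the law of the design. Huber (1973) treats least squares under a fixed error law with finite variance. Portnoy (1985) and Mammen (1989) treat M-estimators in growing dimension under regularity conditions on the score and the errors. Inference for adaptive Huber regression (Zhou et al., 2018; Chen and Zhou, 2020) uses more than two moments. In proportional dimension, Bellec, Shen and Zhang (2022) allow heavy tails with Gaussian covariates. Lei, Bickel and El Karoui (2018) allow fixed designs, but assume a strongly convex loss and errors that are smooth functions of Gaussian variables, and they standardize the estimator by its unknown mean and variance.

Under exchangeability alone, the available methods are permutation tests. With $p$ coefficients and level $\alpha$, the test of Lei and Bickel (2021) needs roughly $p\le\alpha n$, that of Wen, Wang and Wang (2025) needs $p<n/2$, and that of Guan (2024) guarantees level $2\alpha$. These guarantees hold in finite samples, while ours carry a remainder. They do not, however, bound the length of the resulting confidence set by that of the least squares interval.

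The idea that data-driven censoring can restore a normal limit without moments is due to Hahn, Kuelbs and Weiner (1990), who studied sums of independent variables. The centering there is a censored mean, which depends on the unknown law. In regression such a centering is absorbed by the intercept (Carroll and Welsh, 1988; Wang et al., 2021). Two difficulties remain. The ratio of $\widehat\tau$ to a deterministic scale need not stabilize, and the residuals differ from the errors by a projection whose rank may be proportional to $n$.

We first prove a normal approximation whose error bound depends only on the design, for an interval that is never longer than the least squares interval. To our knowledge, no earlier procedure has both properties. We then show that leverage $1/2$ is the exact limit for any procedure with these properties. Finally, we show that the dimension restriction we obtain for the original estimator cannot be relaxed.

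Section 2 defines the estimator, Section 3 gives the normal approximation, and Section 4 shows that the design conditions are sharp. All proofs are in the Appendix.

## 2 A data-adaptive standard error

### 2.1 Motivation

Consider the model
$$
Y_i=\beta_0^*+X_i^\top\beta^*+\varepsilon_i=Z_i^\top\theta^*+\varepsilon_i,\qquad i=1,\dots,n,
$$
where $X_i\in\mathbb R^d$, $Z_i=(1,X_i^\top)^\top$ and $p=d+1<n$. Unless stated otherwise, the matrix $Z$ with rows $Z_i^\top$ is fixed and has rank $p$. Let $H=Z(Z^\top Z)^{-1}Z^\top$, with leverages $h_i=H_{ii}$. We write $\|\cdot\|$ for the Euclidean norm.

The target is a slope contrast $c^\top\theta^*$, meaning that $c\ne0$ and the intercept coordinate of $c$ is zero. Put
$$
v^2=c^\top(Z^\top Z)^{-1}c,\qquad a=Z(Z^\top Z)^{-1}c/v .
$$
Then $\|a\|=1$, $Ha=a$, $a^\top\mathbf 1=0$ and $c^\top\theta=v\,a^\top Z\theta$. The least squares standard error is $v\widehat\sigma_{\rm ls}$, where $\widehat\sigma_{\rm ls}^2=\|(I-H)Y\|^2/(n-p)$.

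This standard error can fail in the simplest design. Compare a treated group of size $n/5$ with $4n/5$ controls. Let one error, at a uniformly random position, equal one and the others zero. If it falls in the treated group, the $t$-statistic equals $2\sqrt{(n-2)/(n-5)}$. The coverage of the nominal 95% interval therefore tends to 80%.

The cause is that one observation carries the whole sum of squares. The censored equation prevents this. It fixes a large sum of squares for scaled scores that are each at most one in absolute value.

### 2.2 The estimator

Fix $k\in[1,n)$ and weights $b_i\in(0,1]$, and write $q=k/n$. Consider the system
$$
\sum_{i=1}^n\psi_{b_i\tau}(Y_i-Z_i^\top\theta)Z_i=0,\qquad
\frac1{n-p}\sum_{i=1}^n\frac{\psi^2_{b_i\tau}(Y_i-Z_i^\top\theta)}{\tau^2}=\frac kn. \tag{1}
$$
We study two versions.

* The *plain* estimator has $b_i=1$. It is the one-step estimator of Wang et al. (2021), whose default calibration corresponds to $k\asymp d+\log n$.
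* The *adjusted* estimator has $b_i=1-h_i$. Thresholds that depend on leverage are a classical device; see Huber (1981, Section 7.9).

As for Huber's Proposal 2 (Huber, 1981, Chapter 7), the equations (1) are the first-order conditions of a convex function, namely
$$
F(\theta,\tau)=\max_{|u_i|\le b_i}\Big[u^\top(Y-Z\theta)+\frac\tau2\big\{(n-p)q-\|u\|^2\big\}\Big],\qquad \tau\ge0. \tag{2}
$$
For $\tau>0$ this equals $\sum_i\ell_{b_i\tau}(Y_i-Z_i^\top\theta)/\tau+(n-p)q\tau/2$. The function $F$ is continuous and coercive. We let $(\widehat\theta,\widehat\tau)$ be any minimizer, and all results hold however it is chosen. Define
$$
\widehat\sigma=\widehat\tau\sqrt{k/n},\qquad
\mathcal I_\alpha=\big[c^\top\widehat\theta-z_{\alpha/2}\,v\widehat\sigma,\ c^\top\widehat\theta+z_{\alpha/2}\,v\widehat\sigma\big], \tag{3}
$$
where $z_{\alpha/2}=\Phi^{-1}(1-\alpha/2)$. When $\widehat\sigma>0$, let $T=c^\top(\widehat\theta-\theta^*)/(v\widehat\sigma)$.

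**Proposition 1.** For every $Y\in\mathbb R^n$, $\widehat\sigma\le\widehat\sigma_{\rm ls}$. Hence $\mathcal I_\alpha$ is never longer than the least squares interval of the same nominal level.

## 3 Distribution-free inference

### 3.1 Normal approximation

The adjusted estimator requires one condition on the design.

**Condition 1.** For some $\zeta\in(0,1/2]$ and all $i\ne j$, $h_i\le1-\zeta$ and $|H_{ij}|\le(1-\zeta)(1-h_i)$.

Since $H_{ij}^2\le h_i(1-h_i)$, Condition 1 holds whenever $\max_ih_i\le1/2-\zeta$. It also allows $p/n$ to be any constant below one if the leverages are balanced and the off-diagonal entries of $H$ are small. Define
$$
\lambda=q^{-1/2}\sum_{i=1}^n|a_i|^3,\qquad
\eta^2=\begin{cases}q\sum_ih_i^2+q^2p&\text{(plain)},\\ q^2p&\text{(adjusted)},\end{cases}
\qquad \kappa=(\lambda+\eta)^{1/4}. \tag{4}
$$

**Theorem 1.** Let $\varepsilon_1,\dots,\varepsilon_n$ be exchangeable. For the adjusted estimator, assume Condition 1. The following statements hold with a constant $C$ that is absolute in the plain case and depends only on $\zeta$ in the adjusted case.

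(i) For every $\alpha\in(0,1)$,
$$
\mathbb P(c^\top\theta^*\in\mathcal I_\alpha)\ge1-\alpha-C\kappa .
$$

(ii) Let $\Omega$ be the event that more than $n-2k$ of the errors are equal. Then
$$
\sup_{x\in\mathbb R}\big|\mathbb P(\widehat\sigma>0,\ T\le x)-\Phi(x)\big|\le C\kappa+\mathbb P(\Omega).
$$

(iii) With probability at least $1-C\kappa$, we have $\widehat\tau\le\tau$ for every $\tau>0$ such that $\sum_i\min\{(\varepsilon_i-\mu)^2/\tau^2,1\}\le k/20$ for some $\mu\in\mathbb R$.

**Remark 1.** Suppose that $\kappa\to0$. For i.i.d. errors, $\mathbb P(\Omega)$ is eventually zero for all continuous laws, and it tends to zero for each fixed nondegenerate law. The coverage is then asymptotically exact. On $\Omega$ the interval may shrink to a point, and the proof shows that, outside an event of probability $C\kappa$, this point is the true value.

**Remark 2.** Part (iii) shows how short the interval is under heavy tails. Let the errors be i.i.d. with $\mathbb P(|\varepsilon_1|>x)\asymp x^{-\nu}$ for some $\nu\in(0,2)$, and let $\kappa\to0$. Markov's inequality gives $\widehat\sigma=O_{\mathbb P}\{(n/k)^{1/\nu-1/2}\}$. The sample standard deviation of the errors is of the larger order $n^{1/\nu-1/2}$.

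The proof does not show that $\widehat\tau$ concentrates. It indexes the scaled scores by their squared norm, in which they are Hölder continuous for every error vector. It then compares the regression scores with those of the intercept-only model, which are exchangeable.

### 3.2 Fixed and random designs

Balancing $\lambda$ and $\eta$ gives a value of $k$ that is computed from the design alone.

**Corollary 1.** Under Condition 1, the adjusted estimator with $k=n\|a\|_3^2\,p^{-1/3}$ satisfies Theorem 1 with $\kappa=2^{1/4}(p^{1/4}\|a\|_3^3)^{1/6}$. If $\zeta$ is fixed and $n^{-1}\sum_i|\sqrt n\,a_i|^3$ is bounded, then $\kappa\to0$ for this choice, and also for every choice with $k\to\infty$ and $k=o(\sqrt n)$.

In particular, $k=\log n$ works with $p$ proportional to $n$.

For fixed $p$, the plain estimator has $\eta^2\le2qp$, and $\|a\|_3^3\le\max_i|a_i|$. A suitable $k$ therefore exists as soon as $\max_i|a_i|\to0$. This is the condition under which Huber (1973) proved normality of least squares for one error law with finite variance. Here it suffices for all error laws simultaneously.

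For random designs, exchangeability of the errors can be dropped.

**Corollary 2.** Let $Z_1,\dots,Z_n$ be i.i.d. with $\Sigma=\mathbb E(Z_1Z_1^\top)$ positive definite, and let $\Sigma^{-1/2}Z_1$ have bounded sub-Gaussian norm. Let $\varepsilon$ be an arbitrary random vector independent of $Z$. If $k\to\infty$ and $kp^2+k^2p=o(n^2)$, the plain estimator satisfies Theorem 1 with $C\kappa$ replaced by a sequence that tends to zero and does not depend on the law of $\varepsilon$. For $k\asymp d+\log n$, the requirement is $d=o(n^{2/3})$.

## 4 Sharpness of the design conditions

### 4.1 The leverage threshold

Let the observations form $n/2$ pairs, each with its own unknown level. Fix $\delta\in(0,1/2]$ such that $\delta n/2$ is an integer. The contrast is the average of the first $\delta n/2$ levels minus the average of the others. All leverages equal $1/2$, and $\sqrt n\,a_i$ takes the two values $\sqrt{(1-\delta)/\delta}$ and $-\sqrt{\delta/(1-\delta)}$. The weights thus satisfy the moment bound in Corollary 1.

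**Theorem 2.** In this design, let $\mathcal I(Y)$ be any interval whose length is at most $2Mv\widehat\sigma_{\rm ls}$ for every $Y$, where $M<\sqrt{(1-\delta)/\delta}$. Then
$$
\inf\mathbb P\{c^\top\theta^*\in\mathcal I(Y)\}\le1-\delta/2,
$$
where the infimum is over $\theta^*$ and over i.i.d. symmetric errors with finite support.

Taking $\delta=1/5$ and $M=1.96$ gives the bound of 90% quoted in the abstract. More generally, let $\delta$ decrease to $2\alpha$, where $\alpha<1/4$. Asymptotic coverage $1-\alpha$ over these designs then requires $M\ge\sqrt{1/(2\alpha)-1}$. When $\max_ih_i\le1/2-\zeta$, Proposition 1 and Corollary 1 attain $M=z_{\alpha/2}$.

The attainable multiplier therefore jumps from a Gaussian quantile to one of Chebyshev order at leverage $1/2$. At $\alpha=0.01$, it jumps from at most $2.58$ to at least $7$.

### 4.2 The dimension threshold

Now take a one-way layout with one group of size $n/2$ and $p-1$ groups of size $m$, so that $n=2m(p-1)$. The contrast is the average level of the small groups minus the level of the large group. Here $a_i=\pm n^{-1/2}$ and $\lambda=k^{-1/2}$.

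**Theorem 3.** Suppose that $k\to\infty$, $k=o(n)$, $m\ge\log n$ and $\eta\to\infty$. For the adjusted estimator, suppose also that $k/p\to\infty$. Then for every $\alpha\in(0,1)$,
$$
\inf_{0<\rho<1}\mathbb P_\rho(c^\top\theta^*\in\mathcal I_\alpha)\to0,
$$
where under $\mathbb P_\rho$ the errors are i.i.d. Bernoulli$(\rho)$.

For the plain estimator in this design, $\eta^2\asymp(kp^2+k^2p)/n^2$, so neither term of $\eta^2$ in (4) can be removed. With the default calibration, the worst-case coverage tends to $1-\alpha$ if $d\ll n^{2/3}$, and to zero if $n^{2/3}\ll d\le n/(2\log n)$. Choosing $k$ well below $d$ and adjusting for leverage are both needed to reach proportional dimension.

## 5 Summary

The solution of the censored equation is a standard error for the slopes under arbitrary exchangeable errors. The associated interval is obtained from one convex program and never exceeds the least squares interval in length. Leverage $1/2$ is the exact boundary for such a guarantee.

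The exponent $1/4$ in (4) has not been optimized, the constants are not explicit, and we have not studied small-sample accuracy. The results do not cover the intercept, or errors whose law depends on the covariates. We also do not know whether the weight condition $p^{1/4}\|a\|_3^3\to0$ can be weakened by another procedure.

# Appendix

## A Proofs of Results in Sections 2 and 3

### A.1 Preliminaries

Write $\psi=\psi_1$, applied coordinatewise to vectors, and let $\Pi_K$ denote Euclidean projection onto $K$.

**Lemma 1.** Let $K$ be a bounded polytope containing $0$, let $e\in\mathbb R^n$, and let $u(t)=\Pi_K(te)$. Then $u$ is continuous, it is constant for large $t$, and
$$
\|u(t)-u(s)\|^2\le\|u(t)\|^2-\|u(s)\|^2\qquad(0\le s\le t).
$$

*Proof.* Projection onto a polytope is continuous and piecewise affine with finitely many pieces. Being bounded, $u$ is eventually constant. For $s<t$, put $\Delta=u(t)-u(s)$. The optimality conditions give
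$$
u(t)^\top\Delta\le t\,e^\top\Delta,\qquad u(s)^\top\Delta\ge s\,e^\top\Delta .
$$
Subtracting shows that $e^\top\Delta\ge0$, and hence $u(s)^\top\Delta\ge0$. Now expand $\|u(s)+\Delta\|^2$. □

**Lemma 2.** Let $K=\{u:Z^\top u=0,\ |u_i|\le b_i\text{ for all }i\}$. Let $u(t)=\Pi_K(t\varepsilon)$, with eventual value $u(\infty)$. The convex function $\bar F(\tau)=\min_\theta F(\theta,\tau)$ satisfies
$$
\bar F'(1/t)=\tfrac12\{(n-p)q-\|u(t)\|^2\}\qquad(t>0). \tag{5}
$$
Every minimizer $\theta$ of $F(\cdot,1/t)$ satisfies $\psi_{b_i}\{t(Y_i-Z_i^\top\theta)\}=u_i(t)$ for all $i$. Every minimizer of $F(\cdot,0)$ has zero residual at each $i$ with $|u_i(\infty)|<b_i$.

*Proof.* By the minimax theorem,
$$
\bar F(\tau)=\max_{u\in K}\Big[u^\top\varepsilon+\frac\tau2\{(n-p)q-\|u\|^2\}\Big].
$$
For $\tau=1/t$ the unique maximizer is $u(t)$, so Danskin's theorem gives (5). By continuity, $u(\infty)$ is a maximizer for $\tau=0$. If $\theta$ minimizes $F(\cdot,\tau)$, this maximizer also attains the maximum in (2). That maximum separates over coordinates, which gives the last two claims. □

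Let $\pi$ be a uniform permutation of $\{1,\dots,n\}$, with $n\ge4$, and write $x^\pi=(x_{\pi(i)})_i$. For $g,x\in\mathbb R^n$ with coordinate averages $\bar g,\bar x$, recall that
$$
\mathbb E(g^\top x^\pi)=n\bar g\bar x,\qquad
\operatorname{var}(g^\top x^\pi)=\frac{\|g-\bar g\mathbf 1\|^2\|x-\bar x\mathbf 1\|^2}{n-1}. \tag{6}
$$

**Lemma 3.** Let $\mathbf 1^\top x=\mathbf 1^\top y=0$.

(a) If $A$ has zero diagonal, then $\mathbb E\{(x^\pi)^\top Ay^\pi\}^2\le C\|A\|_F^2\|x\|^2\|y\|^2/n^2$.

(b) For any matrix $G$, any $J\subseteq\{1,\dots,n\}$ and $S=\pi^{-1}(J)$,
$$
\mathbb E\|(Gx^\pi)_S\|^2\le\frac{C\|x\|^2}{n}\Big(\sum_iG_{ii}^2+\frac{|J|}n\|G\|_F^2\Big).
$$

*Proof.* (a) Let $i\ne j$ and $i'\ne j'$, and suppose these indices take $r\in\{2,3,4\}$ distinct values. Then $\mathbb E\,x_{\pi(i)}y_{\pi(j)}x_{\pi(i')}y_{\pi(j')}$ is a sum over $r$ distinct indices, divided by $n(n-1)\cdots(n-r+1)$. Inclusion–exclusion writes this sum as a bounded linear combination of products of unrestricted sums.

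Products containing $\sum_l x_l$ or $\sum_l y_l$ vanish. The others are $\sum_l x_l^2y_l^2$, $(x^\top y)^2$ and $\|x\|^2\|y\|^2$. The expectation is therefore at most $Cn^{-r}\|x\|^2\|y\|^2$ in absolute value. Each $(i,j)$ has at most $Cn^{r-2}$ partners $(i',j')$ with a given $r$. The claim follows from $2|A_{ij}A_{i'j'}|\le A_{ij}^2+A_{i'j'}^2$.

(b) Let $G_i$ be the $i$th row of $G$. Given $\pi(i)=j$, formula (6) shows that $\sum_{l\ne i}G_{il}x_{\pi(l)}$ has squared mean at most $\|G_i\|^2x_j^2/(n-1)$ and variance at most $\|G_i\|^2\|x\|^2/(n-2)$. Hence
$$
\mathbb E\{(Gx^\pi)_i^2\mid\pi(i)=j\}\le2G_{ii}^2x_j^2+C\|G_i\|^2\|x\|^2/n .
$$
Multiply by $1/n$ and sum over $i$ and over $j\in J$. □

We use two published inequalities. The first is the theorem of Bolthausen (1984). If $\|a\|=1$, $x\ne0$ and $\mathbf 1^\top a=\mathbf 1^\top x=0$, then
$$
\sup_s\Big|\mathbb P\Big(\frac{\sqrt{n-1}\,a^\top x^\pi}{\|x\|}\le s\Big)-\Phi(s)\Big|\le C\sqrt n\,\|a\|_3^3\frac{\|x\|_3^3}{\|x\|^3}. \tag{7}
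$$
The second is the Rademacher–Menshov inequality (Serfling, 1970). If $\mathbb E(W_l-W_{l'})^2\le\sigma^2|l-l'|/N$ for $0\le l,l'\le N$, then
$$
\mathbb E\max_l(W_l-W_0)^2\le C\sigma^2\log^2(2N). \tag{8}
$$

Finally, all real numbers $z_1,\dots,z_n$ satisfy
$$
\Big|\sum_jz_j\Big|\le\max_j|z_j|+|U|^{1/2}+V^{1/4},\qquad
U=\sum_{j\ne j'}z_jz_{j'},\quad V=\sum_{j\ne j'}z_j^2z_{j'}^2. \tag{9}
$$
Indeed, $(\sum_jz_j)^2=\|z\|^2+U$. Also $\|z\|^4\le\|z\|_\infty^2\|z\|^2+V$, which implies $\|z\|^2\le\|z\|_\infty^2+V^{1/2}$.

### A.2 Proof of Proposition 1

We may assume $\widehat\tau>0$, so that (1) holds. Let $\widehat r=Y-Z\widehat\theta$ and $s_i=\psi_{b_i\widehat\tau}(\widehat r_i)$. Then $Z^\top s=0$ and $s_i^2\le s_i\widehat r_i$, so
$$
\|s\|^2\le s^\top\widehat r=s^\top(I-H)Y\le\|s\|\,\|(I-H)Y\|.
$$
The second equation in (1) says that $\|s\|^2=(n-p)\widehat\sigma^2$. □

### A.3 Proof of Theorem 1

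Set $\zeta=1/2$ in the plain case. Constants below depend only on $\zeta$. We may assume that $\kappa$ is smaller than any given such constant, since otherwise the theorem is trivial. As $\|a\|_3^3\ge n^{-1/2}$,
$$
k^{-1/2}\le\lambda\le\kappa^4,\qquad q\le\eta\le\kappa^4. \tag{10}
$$
We also have $p/n\le1-\zeta$. This follows from Condition 1 in the adjusted case, and from $\eta^2\ge kp^2/n^2$ in the plain case.

Let $B=\operatorname{diag}(b_i)$ and $G=I-B^{-1}(I-H)$. In the plain case $G=H$. In the adjusted case $G_{ii}=0$ and $G_{ij}=H_{ij}/(1-h_i)$ for $i\ne j$. In both cases,
$$
|G_{ij}|\le1-\zeta\ \ (i\ne j),\qquad |G_{ii}|\le1,\qquad \|G\|_{\rm op}\le C,\qquad \|G\|_F^2\le Cp,\qquad \eta^2=q\sum_iG_{ii}^2+q^2p. \tag{11}
$$

By exchangeability, it suffices to treat $\varepsilon=e^\pi$ for an arbitrary fixed $e\in\mathbb R^n$. The event $\Omega$ depends only on $e$. The proof has five steps.

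**Step 1 (The intercept-only path).** Let $x(t)$ be the projection of $te$ onto $\{x:\mathbf 1^\top x=0,\ \|x\|_\infty\le1\}$. With a Lagrange multiplier $\mu(t)$,
$$
x_j(t)=\psi\{te_j-\mu(t)\}.
$$
By Lemma 1, $s(t)=\|x(t)\|^2$ is continuous and nondecreasing, with $s(0)=0$. There is a $t_\infty>0$ beyond which $x(t)$ is constant. Write $s_\infty=s(t_\infty)$.

Put $\gamma=\sqrt{k/\kappa}$, so that $\gamma/k\le\kappa^{7/2}$ by (10). Define
$$
\mathcal T=\begin{cases}\{t:|s(t)-k|\le\gamma\}&\text{if }s_\infty\ge k-\gamma,\\ [t_\infty,\infty)&\text{otherwise.}\end{cases}
$$
This is a closed interval with left endpoint $t_0>0$, and $s<2k$ on it.

Let $N=\lceil2\gamma/\kappa^3\rceil$. Choose $t_0\le t_1\le\dots\le t_N$ in $\mathcal T$ so that the values $s(t_l)$ are equally spaced from $s(t_0)$ to $\max_{\mathcal T}s$. If $\mathcal T$ is bounded, take $t_N$ to be its right endpoint. By Lemma 1,
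$$
\|x(t_l)-x(t_{l'})\|^2\le\frac{2\gamma|l-l'|}N,\qquad
\sup_{t\in\mathcal T}\min_l\|x(t)-x(t_l)\|\le\kappa^{3/2}. \tag{12}
$$
Moreover, $N\le Ck$ and $N\gamma/k\le C\kappa^{-4}$.

We claim that
$$
|x_j(t)|\le\omega_j:=|x_j(t_N)|+4\sqrt q\qquad\text{for all }t\in\mathcal T\text{ and all }j. \tag{13}
$$
If $t\ge t_N$, then $x(t)=x(t_N)$ by Lemma 1. If $t<t_N$, choose $j_0$ with $x_{j_0}(t)^2+x_{j_0}(t_N)^2\le4q<1$. This coordinate is unclipped at both points. Thus $x_j(t)=\psi\{t(e_j-e_{j_0})+x_{j_0}(t)\}$, and likewise at $t_N$. It follows that
$$
|x_j(t)|\le|\psi\{t(e_j-e_{j_0})\}|+2\sqrt q\le|\psi\{t_N(e_j-e_{j_0})\}|+2\sqrt q\le\omega_j ,
$$
which proves (13).

We have $\|\omega\|^2\le36k$, so $J=\{j:\omega_j>\zeta/5\}$ has at most $Ck<n$ elements. Coordinates outside $J$ are unclipped throughout $\mathcal T$. Therefore, for $t\in\mathcal T$, $x(t)$ lies in the space $\mathcal V$ spanned by $e$, $\mathbf 1$ and the coordinate vectors indexed by $J$. Nothing defined in this step is random.

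**Step 2 (A good event).** Let $\xi(t)=x(t)^\pi$ and $S=\pi^{-1}(J)$. Let $P$ be the orthogonal projection onto $\mathcal V^\pi=\{x^\pi:x\in\mathcal V\}$. We show that, with probability at least $1-C\kappa$, all of the following hold:
$$
\|G_{SS}\|_{\rm op}\le1/2,\qquad \|Pa\|^2\le q/\kappa, \tag{14}
$$
$$
\sup_{t\in\mathcal T}\|(G\xi(t))_S\|\le C\kappa^{3/2}, \tag{15}
$$
$$
\sup_{t\in\mathcal T}\max_{i\notin S}|(G\xi(t))_i|\le1-\zeta/2, \tag{16}
$$
$$
\sup_{t\in\mathcal T}|a^\top\{\xi(t)-\xi(t_0)\}|\le2\kappa\sqrt q, \tag{17}
$$
$$
\big|\,\|(I-H)\xi(t)\|^2-(1-p/n)s(t)\big|\le\zeta\gamma/2\quad\text{for }t\in\{t_0,t_N\}. \tag{18}
$$

*Proof of (14).* By (11),
$$
\mathbb E\|G_{SS}\|_F^2\le\frac{|J|}n\sum_iG_{ii}^2+\frac{|J|^2}{n^2}\|G\|_F^2\le C\eta^2 .
$$
Applying (6) to an orthonormal basis of $\mathcal V$ that contains $\mathbf 1/\sqrt n$ gives $\mathbb E\|Pa\|^2=(\dim\mathcal V-1)/(n-1)\le Cq$. Markov's inequality yields both bounds.

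*Proof of (15).* Apply Lemma 3(b) to $x(t_0)$ and to each $x(t_l)-x(t_0)$, and sum over $l$. By (11) and (12),
$$
\mathbb E\max_l\|(G\xi(t_l))_S\|^2\le C\eta^2(1+N\gamma/k)\le C\kappa^4 .
$$
The maximum thus exceeds $\kappa^3$ with probability at most $C\kappa$. The bound extends to $\mathcal T$ by (12) and $\|G\|_{\rm op}\le C$.

*Proof of (16).* Let $A_i$ be the symmetric matrix with zero diagonal and off-diagonal entries $G_{ij}G_{ij'}$. By (11), $\sum_i\|A_i\|_F^2\le\sum_i\|G_i\|^4\le Cp$. Put
$$
U_i(t)=\xi(t)^\top A_i\xi(t),\qquad V_i=\sum_{j\ne j'}G_{ij}^2G_{ij'}^2\,\omega_{\pi(j)}^2\omega_{\pi(j')}^2 .
$$
Then $\mathbb E\sum_iV_i\le Cq^2p\le C\kappa^8$. Since
$$
U_i(t_l)-U_i(t_0)=\{\xi(t_l)-\xi(t_0)\}^\top A_i\{\xi(t_l)+\xi(t_0)\},
$$
Lemma 3(a) gives
$$
\mathbb E\max_l\sum_iU_i(t_l)^2\le Cq^2p\,(1+N\gamma/k)\le C\kappa^4 .
$$
Outside an event of probability $C\kappa^4$, therefore, $|U_i(t_l)|^{1/2}$ and $V_i^{1/4}$ are at most $\zeta/5$ for all $i$ and $l$.

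For $i\notin S$, (11) and (13) show that $|G_{ij}\xi_j(t_l)|\le1-\zeta$ for every $j$, including $j=i$. Inequality (9) then gives $|(G\xi(t_l))_i|\le1-3\zeta/5$. Passing from the grid to $\mathcal T$ adds at most $C\kappa^{3/2}\le\zeta/10$.

*Proof of (17).* By (6), (8) and (12),
$$
\mathbb E\max_l[a^\top\{\xi(t_l)-\xi(t_0)\}]^2\le C\frac\gamma n\log^2(2N)\le Cq\kappa^{-1/2}k^{-1/2}\log^2k\le Cq\kappa^3 .
$$
The last step uses $k^{-1/2}\log^2k\le Ck^{-7/16}\le C\kappa^{7/2}$. The maximum of $|a^\top\{\xi(t_l)-\xi(t_0)\}|$ is thus at most $\kappa\sqrt q$ outside an event of probability $C\kappa$. Since $\xi(t)-\xi(t_l)\in\mathcal V^\pi$, passing to $\mathcal T$ adds at most $\|Pa\|\kappa^{3/2}\le\kappa\sqrt q$.

*Proof of (18).* By (6), the diagonal part $\sum_ih_i\xi_i(t)^2$ of $\xi(t)^\top H\xi(t)$ has mean $ps(t)/n$ and variance at most $Ck$. By Lemma 3(a), the off-diagonal part has second moment at most $Cq^2p\le C$. Chebyshev's inequality bounds the failure probability by $Ck/\gamma^2=C\kappa$.

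Steps 3 and 4 are deterministic and take place on the event (14)–(18). On this event,
$$
\text{a vector in the column space of }Z\text{ that vanishes outside }S\text{ is zero.} \tag{19}
$$
Indeed, such a vector $g$ satisfies $g=Gg$, and hence $g_S=G_{SS}g_S$.

**Step 3 (Solving the regression at $\tau=1/t$).** Fix $t\in\mathcal T$. Let $y=t\varepsilon-\mu(t)\mathbf 1$ and $\xi=\xi(t)=\psi(y)$. The functions
$$
R_i(z)=z+\psi(y_i-z)-\psi(y_i)
$$
are 1-Lipschitz and vanish at zero. By (14), the map $r\mapsto\big(R_i\{(G\xi+Gr)_i\}\big)_{i\in S}$ is a $\frac12$-contraction on vectors supported in $S$. By (15), its fixed point satisfies
$$
\|r\|\le2\|(G\xi)_S\|\le C\kappa^{3/2}. \tag{20}
$$

Put $w=\xi+r$. For $i\notin S$ we have $w_i=\xi_i=y_i$, and (16) gives
$$
|y_i-(Gw)_i|\le\zeta/5+1-\zeta/2+C\kappa^{3/2}<1. \tag{21}
$$
Thus $w=Gw+\psi(y-Gw)$ holds in every coordinate: on $S$ by the fixed point equation, and outside $S$ by (21).

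Set $u=(I-H)w=B\psi(y-Gw)$. We have $y_i-(Hw)_i=u_i+(y_i-w_i)$. The difference $y_i-w_i$ is nonzero only if $|y_i-(Gw)_i|>1$. In that case $|u_i|=b_i$, and the difference has the sign of $u_i$. Therefore
$$
u_i=\psi_{b_i}\{y_i-(Hw)_i\}\qquad\text{for all }i.
$$

Define $\theta_t$ by $tZ(\theta_t-\theta^*)=\mu(t)\mathbf 1+Hw$. Its residuals multiplied by $t$ are $y-Hw$, and $Z^\top u=0$. So $\theta_t$ minimizes $F(\cdot,1/t)$, and $u=u(t)$ by Lemma 2.

By (21), $|u_i(t)|<b_i$ outside $S$. Lemma 2 then shows that any other minimizer has the same residuals outside $S$. By (19), $\theta_t$ is the only minimizer.

Finally, $t\,c^\top(\theta_t-\theta^*)/v=a^\top\xi+a^\top r$. Since $r\in\mathcal V^\pi$, (14) and (20) give $|a^\top r|\le C\kappa\sqrt q$. With $W=a^\top\xi(t_0)/\sqrt q$, (17) yields
$$
\sup_{t\in\mathcal T}\Big|\frac{t\,c^\top(\theta_t-\theta^*)}{v\sqrt q}-W\Big|\le C\kappa. \tag{22}
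$$

**Step 4 (Locating $\widehat\tau$).** By (20), for $t\in\mathcal T$ the quantities $\|u(t)\|^2$ and $\|(I-H)\xi(t)\|^2$ differ by at most $C\sqrt k\,\kappa^{3/2}\le\zeta\gamma/4$. Together with (18), this gives
$$
\big|\,\|u(t)\|^2-(1-p/n)s(t)\big|<(1-p/n)\gamma\qquad\text{for }t\in\{t_0,t_N\}. \tag{23}
$$
Since $(n-p)q=(1-p/n)k$, formula (5) and the convexity of $\bar F$ have three consequences.

* We have $s(t_0)\le k-\gamma$, so $\bar F'(1/t_0)>0$ and $\widehat\tau<1/t_0$.
* If $\mathcal T$ is bounded, then $s(t_N)=k+\gamma$, so $\bar F'(1/t_N)<0$ and $\widehat\tau>1/t_N$.
* If $s_\infty<k-\gamma$, then $\xi(t)$ is constant on $\mathcal T$, so (23) holds throughout $\mathcal T$. Hence $\bar F'>0$ on $(0,1/t_0]$, and $\widehat\tau=0$.

If $\widehat\tau>0$, it follows that $1/\widehat\tau\in\mathcal T$, and (22) gives $|T-W|\le C\kappa$.

If $\widehat\tau=0$, then $\mathcal T$ is unbounded, and so $s_\infty<2k$. Two coordinates $j,j'$ with $|x_j(t_\infty)|<1$ and $|x_{j'}(t_\infty)|<1$ satisfy $x_j(t_\infty)-x_{j'}(t_\infty)=t(e_j-e_{j'})$ for all $t\ge t_\infty$. All such coordinates of $e$ therefore share one value $\mu_0$. They include every $j\notin J$, and they number at least $n-s_\infty>n-2k$, so $\Omega$ holds.

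In this case, Step 3 with $t$ large shows that $|u_i(\infty)|<b_i$ outside $S$. By Lemma 2, $Z(\widehat\theta-\theta^*)-\mu_0\mathbf 1$ vanishes outside $S$, and by (19) it is zero. Hence $c^\top\widehat\theta=c^\top\theta^*$.

**Step 5 (Conclusion).** If $s_\infty<k-\gamma$, then on the good event $\Omega$ holds, $\widehat\tau=0$, and $\mathcal I_\alpha$ contains the true value. All three claims follow for such $e$.

Otherwise $s(t_0)=k-\gamma$. By (6), $W$ has mean zero and variance $(1-\gamma/k)n/(n-1)=1+O(\kappa)$. Since $\|x(t_0)\|_3^3\le\|x(t_0)\|^2$, inequality (7) gives
$$
\sup_z|\mathbb P(W\le z)-\Phi(z)|\le C(\lambda+\kappa)\le C\kappa .
$$
On the good event, either $\widehat\tau>0$ and $|T-W|\le C\kappa$, or $\Omega$ holds and the estimate is exact. This proves (i) and (ii), after averaging over $e$.

For (iii), let $y=(e-\mu\mathbf 1)/\tau$ and $\varsigma^2=\|\psi(y)\|^2/n\le q/20$. Here $\varsigma>0$, because $s_\infty>0$. We have $x(1/\tau)=\psi(y-z\mathbf 1)$ for some $z$ with $\sum_j\psi(y_j-z)=0$. At least $n(1-4\varsigma^2)$ coordinates satisfy $|y_j|\le1/2$, so
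$$
\sum_j\psi(y_j-2\varsigma)\le n\varsigma-2\varsigma n(1-4\varsigma^2)<0 .
$$
This and the symmetric inequality give $|z|\le2\varsigma$. Hence $s(1/\tau)\le9n\varsigma^2<k-\gamma$, so $1/\tau<t_0$. By Step 4, $\widehat\tau<\tau$. □

### A.4 Proofs of Corollaries 1 and 2

For the first choice of $k$ in Corollary 1, $\lambda=\eta=\|a\|_3^2p^{1/6}$. If $\|a\|_3^3=O(n^{-1/2})$, this common value is $O(n^{-1/6})$. For general $k$ we then have $\lambda=O(k^{-1/2})$ and $\eta\le k/\sqrt n$. This proves Corollary 1.

For Corollary 2, relabel the observations by an independent uniform permutation. The set of minimizers is unchanged. The design keeps its law and remains independent of the errors, which are now exchangeable. We may therefore apply Theorem 1 given $Z$, and it suffices to show that $\kappa\to0$ in probability.

Since $H$ and $a$ are invariant under reparametrization, assume $\Sigma=I$. The assumptions imply $p=o(n)$. Standard bounds for sub-Gaussian rows (Vershynin, 2012, Theorem 5.39) show that, with probability tending to one,
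$$
nI/2\preceq Z^\top Z\preceq2nI,\qquad \max_i\|Z_i\|^2\le n/4 .
$$
On this event, $\sum_ih_i^2\le4n^{-2}\sum_i\|Z_i\|^4=O_{\mathbb P}(p^2/n)$. Hence $\eta\to0$ in probability.

On the same event, $v^2\ge\|c\|^2/(2n)$ and $\Gamma_i:=Z^\top Z-Z_iZ_i^\top\succeq nI/4$. The Sherman–Morrison formula gives $v|a_i|\le|c^\top\Gamma_i^{-1}Z_i|$. As $\Gamma_i$ is independent of $Z_i$,
$$
\mathbb E\big\{|c^\top\Gamma_i^{-1}Z_i|^3;\ \Gamma_i\succeq nI/4\big\}\le C\|c\|^3/n^3 .
$$
Thus $\|a\|_3^3=O_{\mathbb P}(n^{-1/2})$ and $\lambda=O_{\mathbb P}(k^{-1/2})$. □

## B Proofs of Results in Section 4

### B.1 Proof of Theorem 2

Write $Y_{gj}=\mu_g+\varepsilon_{gj}$ for $g\le n/2$ and $j=1,2$. Then $\widehat\sigma_{\rm ls}^2=n^{-1}\sum_g(\varepsilon_{g1}-\varepsilon_{g2})^2$.

Fix integers $D$ and $L$. Let the errors be i.i.d. of the form $\pm D^U$, with a fair sign and an independent exponent $U$ uniform on $\{1,\dots,D\}$. Draw the levels $\mu_g$ independently and uniformly from $\{1,\dots,L\}$.

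When the $n$ exponents are distinct, let $g$ be the pair containing the largest absolute error, whose size we call $E$. Apply to this pair the transformation
$$
(\mu_g,\varepsilon_{g1},\varepsilon_{g2})\longmapsto(\mu_g+\varepsilon_{g1}+\varepsilon_{g2},\,-\varepsilon_{g2},\,-\varepsilon_{g1}).
$$
It leaves $Y$ and the index $g$ unchanged, and it is an involution.

Let $\mathcal A$ be the event that the exponents are distinct, $g\le\delta n/2$, and the transformed level lies in $\{1,\dots,L\}$. The transformation maps $\mathcal A$ onto itself and preserves the probability of each of its points.

On $\mathcal A$, the contrast changes in absolute value by
$$
2v\sqrt{\frac{1-\delta}{\delta n}}\;E\{1+O(1/D)\},
$$
whereas $\widehat\sigma_{\rm ls}=En^{-1/2}\{1+O(1/D)\}$, with $n$ fixed. For large $D$, the change exceeds $2Mv\widehat\sigma_{\rm ls}$. The interval then misses the target for at least one of each two matched configurations.

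The probability of noncoverage, averaged over the levels, is therefore at least $\mathbb P(\mathcal A)/2$. Letting $L\to\infty$ and then $D\to\infty$ gives $\mathbb P(\mathcal A)\to\delta$. □

### B.2 Proof of Theorem 3

In this design, $\eta^2\asymp k/m^2+kq/m$ for the plain estimator, and $\eta^2\asymp kq/m$ for the adjusted one. Since $\eta\to\infty$ and $q\to0$, we have $p\to\infty$ and $m=o(n)$. Passing to subsequences, we may assume that $qm\asymp k/p$ is bounded or tends to infinity.

**Step 1 (An explicit solution).** Take $\rho\in[q/2,2q]$. Let group $g$ have size $m_g$, weight $b_g$, and $N_g$ errors equal to one, with $g=0$ the large group. Since $\mathbb P(N_g>m_g/3)\le(8\rho)^{m_g/3}$ and $m\ge\log n$, we have $N_g\le m_g/3$ for all $g$ with probability tending to one. The identities for the fit below are stated on this event.

Put
$$
\phi(s)=\frac1{1-\min(s,1/3)},\qquad \bar t_g=b_g\,\phi(N_g/m_g),\qquad w_g(t)=\min(t,\bar t_g).
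$$
Substitution in the first equation of (1) shows that, at $\tau=1/t$, the estimation error in group $g$ is $w_g(t)N_g/(tm_g)$. This solution is unique because the observations with zero error are strictly unclipped. Hence
$$
\|u(t)\|^2=\sum_gN_g\Big(1-\frac{N_g}{m_g}\Big)w_g(t)^2,\qquad
T=k^{-1/2}\Big\{\sum_{g\ge1}N_gw_g(\widehat t)-N_0w_0(\widehat t)\Big\},
$$
where $\widehat t=1/\widehat\tau$.

Let $Q$ and $T_\infty$ denote these two expressions with $w_g$ replaced by $\bar t_g$. Both $Q$ and $\sqrt k\,T_\infty$ are sums of uniformly Lipschitz functions of the independent counts $N_g$. Therefore $\operatorname{var}Q=O(k)$ and $\operatorname{var}T_\infty=O(1)$.

Size biasing gives $\mathbb E\{N_gf(N_g)\}=m_g\rho\,\mathbb Ef(N_g^*)$ for any $f$, where $N_g^*-1\sim\operatorname{Bin}(m_g-1,\rho)$. A Taylor expansion of $\phi$ at $\rho$ gives
$$
\mathbb E\phi(N_g^*/m_g)=\phi(\rho)+\frac{\phi'(\rho)(1-\rho)}{m_g}+O\Big(\frac\rho{m_g}+\frac1{m_g^2}\Big)=\phi(\rho)+\frac{1+o(1)}{m_g}.
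$$
Uniformly in $\rho$, it follows that $\mathbb EQ=n\rho\{1+o(1)\}$ and $|\mathbb ET_\infty|=O(\sqrt k/m)$. For the plain estimator, $\mathbb ET_\infty$ is positive and of exact order $\sqrt k/m$.

**Step 2 (Choosing $\rho$).** Let $\chi\to\infty$ with $\chi=o(\sqrt k)$, to be specified below. By continuity, we can choose $\rho\in[q/2,2q]$ so that $\mathbb EQ=(n-p)q+\chi\sqrt k$. With probability tending to one, $Q-(n-p)q\asymp\chi\sqrt k$. By (5), we then have $\widehat\tau>0$ and $\|u(\widehat t)\|^2=(n-p)q$.

Since $1\le\bar t_g\le3/2$ whenever $N_g\ge1$, subtracting this equation from the definition of $Q$ gives
$$
\Lambda:=k^{-1/2}\sum_gN_g(\bar t_g-\widehat t\,)_+\asymp\chi. \tag{24}
$$
Moreover $|T-T_\infty|\le\Lambda$, and $T=T_\infty-\Lambda$ if $\widehat t\ge\bar t_0$.

**Step 3 (The two regimes).** Suppose first that $qm$ is bounded, which occurs only for the plain estimator. Then $\mathbb ET_\infty\asymp\sqrt k/m\asymp\eta$. With $\chi=\sqrt\eta$, we obtain $T\ge T_\infty-\Lambda\to\infty$ in probability.

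Suppose next that $qm\to\infty$. Then $\eta\asymp\sqrt{kq/m}\gg1+\sqrt k/m$, and we choose $\chi$ with $1+\sqrt k/m\ll\chi\ll\eta$. Let $t^*=\phi(\rho)+\sqrt{\rho/m}$. The large group satisfies $\bar t_0=\phi(\rho)+O_{\mathbb P}(\sqrt{\rho/n})$, so $\bar t_0<t^*$ with probability tending to one.

For a small group, $\{\bar t_g-\phi(\rho)\}/\sqrt{\rho/m}$ is asymptotically standard normal, and $N_g/(m\rho)\to1$ in probability. With probability tending to one, a fixed positive fraction of the small groups therefore satisfy both $\bar t_g\ge t^*+\sqrt{\rho/m}$ and $N_g\ge m\rho/2$.

On this event, $\widehat t\le t^*$ would imply $\Lambda\gtrsim\sqrt{k\rho/m}\asymp\eta$, contradicting (24). Hence $\widehat t>t^*>\bar t_0$, and $T=T_\infty-\Lambda\to-\infty$ in probability.

In both regimes $|T|\to\infty$ in probability, so the coverage of $\mathcal I_\alpha$ tends to zero. □
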